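\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Threshold, Global Convergence, and Source Selection for Overdetermined Independent Vector Analysis with Large Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Overdetermined independent vector analysis (OverIVA) extracts a few sources from many microphones by maximum likelihood, with a Laplace model for the targets and a Gaussian model for the background. We determine what this estimator computes when the number of microphones $M$ is proportional to the number of frames $N$ and there are many frequency bins. For a source with unknown time-varying variance $\tau$, the output is correlated with the source if and only if $M/N<1-(\E\tau)^2/\E\tau^2$ in the limit, and we find the correlation exactly. No equivariant method has a better threshold, even if it is given the variances. Every other generalized Gaussian contrast with exponent in $(0,2)$ fails strictly earlier, for every source in the model.

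We then show that all spurious local minima cost at least as much as an output that fits only noise. Started anywhere below this level, the majorization-minimization algorithm FIVE reaches the global optimum in a number of iterations independent of the dimensions. When bins greatly outnumber frames, a blind initialization provides such a start up to the threshold. Finally, we prove in this model the conjecture of Scheibler and Ono that maximum likelihood selects the $K$ strongest sources. It holds up to the sharp threshold for targets of equal strength, and for small $M/N$ in general.
\end{abstract}

\begin{IEEEkeywords}
Blind source extraction, independent vector analysis, overdetermined, majorization-minimization, phase transition, random matrices
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{lind} source extraction recovers a few signals from a multichannel recording without knowledge of the array or the room. For audio, it is usually done with independent vector analysis (IVA), which ties the frequency bins of a source together through their common envelope~\cite{hiroe,kim}. When microphones outnumber targets, the remaining dimensions can be modeled as a stationary Gaussian background. This gives independent vector extraction~\cite{kold} and overdetermined IVA (OverIVA)~\cite{overiva,ikeshita}.

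Scheibler and Ono~\cite{jisa} derived a family of majorization-minimization (MM) algorithms for this model, building on~\cite{ono}. The single-source member, FIVE~\cite{five,ikeshita}, solves one eigenvalue problem per bin and iteration. These algorithms decrease the cost, and in experiments with the Laplace contrast they quickly find the dominant sources. Since the cost function alone decides what is a target, the authors conjectured that maximum likelihood selects the $K$ strongest sources, and left the analysis open. Two further questions come with this one. First, the cost is not convex, and descent does not tell us where the algorithms end. Second, each additional microphone gives the filters more freedom to fit noise, an effect known as overlearning~\cite{sarela}. How large can the array be before the likelihood prefers noise to a source?

Identifiability results and Cram\'er--Rao bounds for IVA~\cite{anderson} keep the array size fixed and do not see this effect. For a single mixture, sample complexities of high-dimensional independent component analysis are known up to constants and logarithms~\cite{auddy}. Sharp thresholds are known for one eigenvector computation with \emph{externally supplied} weights, as in spectral methods for phase retrieval~\cite{luli,mm}. The closest works are~\cite{ma,dudeja}, which treat Haar-distributed subspaces. Our formulas for fixed weights, and our benchmark with known variances, are counterparts of theirs, and we do not count them as contributions. The energy profiles of vectors in a random subspace with no source were characterized in~\cite{bcn}. In the blind problem, the $N$ weights are themselves optimized on the data, and these results do not apply.

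\textit{Contributions:}
We prove an inequality between the envelope of any demixed signal and its correlation with the sources (Theorem~\ref{thm:env}). It reduces the likelihood to an explicit scalar function, from which we obtain the following.
\begin{itemize}
\item The exact threshold and accuracy of the Laplace maximum likelihood estimate (Theorem~\ref{thm:ml}). The threshold equals that of an equivariant oracle that knows the variances.
\item The failure of all other exponents in $(0,2)$ to reach this threshold (Theorem~\ref{thm:theta}).
\item Convergence of FIVE to the global optimum from any point whose cost is below the noise-fitting level (Theorem~\ref{thm:five}).
\item Selection of the $K$ strongest sources, with one permutation common to the frequency bins (Theorems~\ref{thm:equal} and~\ref{thm:unequal}, and Corollary~\ref{cor:strong}).
\end{itemize}

\textit{Organization:}
Section~\ref{sec:bg} introduces the model, the algorithm, and a tool from free probability. Section~\ref{sec:env} proves the envelope inequality. Sections~\ref{sec:single} and~\ref{sec:multi} apply it to one and several sources, and Section~\ref{sec:concl} concludes.

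\section{Background}
\label{sec:bg}

We observe $\mathbf{x}_{fn}\in\C^M$ for bins $f=1,\dots,F$ and frames $n=1,\dots,N$. Averages over frames and bins are written $\avg{a}=\frac1N\sum_n a_n$ and $\av_f$. We give $\C^N$ the inner product $u^*v=\avg{\bar uv}$ and its norm $\|\cdot\|$. Operations on sequences are entrywise. The letters $c,C$ denote positive constants.

\begin{hypothesis}[Signal Model]
\label{hyp:model}
There are invertible matrices $\mathbf{A}_f$ such that
\[
\mathbf{x}_{fn}=\mathbf{A}_f\,[s_{1fn},\dots,s_{Jfn},\mathbf{b}_{fn}^\top]^\top ,
\]
where $s_{jfn}\sim\mathcal{CN}(0,\tau_{jn})$ and $\mathbf{b}_{fn}\sim\mathcal{CN}(0,\mathbf{I}_{M-J})$ are all independent. The unknown deterministic variances $\tau_{jn}$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$. The empirical law of $(\tau_{1n},\dots,\tau_{Jn})$ converges to that of independent, non-constant variables $\tau_1,\dots,\tau_J$ with unit mean.
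\end{hypothesis}

\begin{hypothesis}[Large Arrays]
The number of sources $J$ is fixed, $N\to\infty$, $M/N\to\alpha\in(0,1)$, and $F/\log N\to\infty$. We write $\beta=1-\alpha$.
\end{hypothesis}

The symbol $\E$ denotes expectation under limiting empirical laws. Other limits are in probability. We argue on realizations for which the high-probability statements below hold, and pass to subsequences when convenient.

Hypothesis~\ref{hyp:model} covers Gaussian noise with an unknown full-rank covariance $\boldsymbol\Sigma_f$. Let source $j$ have steering vector $\mathbf{a}_{jf}$ and bounded variances $\sigma_{jn}\ge0$ with unit mean. Suppose that the vectors $\boldsymbol\Sigma_f^{-1/2}\mathbf{a}_{jf}$ are orthogonal, which is no restriction for $J=1$, and have squared norms $\mathsf{SNR}_j$ independent of $f$. Whitening then gives the model with
\begin{equation}
\tau_{jn}=1+p_j(\sigma_{jn}-1),\qquad p_j=\mathsf{SNR}_j/(1+\mathsf{SNR}_j),
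\label{eq:snr}
\end{equation}
and $s_{jfn}$ is the output of the ideal beamformer for source $j$.

\subsection{Outputs and Their Cost}

Let $\cS_f\subset\C^N$ be the span of the $M$ microphone signals in bin $f$. It is spanned by the sequences $s_{jf}$ and an independent, uniformly distributed background subspace $\cB_f$. An \emph{output} is a family $y=(y_f)$ of nonzero vectors $y_f\in\cS_f$, and may depend on the data in any way. Its envelope, scale, and normalized cost are
\[
\rho_n=\big(\av_f|y_{fn}|^2\big)^{1/2},\qquad \Gamma(y)=\prod_f\|y_f\|^{1/F},\qquad L(y)=\frac{\avg{\rho}}{\Gamma(y)} .
\]
Its \emph{overlap} with source $j$ is
\[
q_j(y)=\av_f q_j(y_f),\qquad q_j(y_f)=\frac{|s_{jf}^*y_f|^2}{\|s_{jf}\|^2\|y_f\|^2},
\]
and we set $q_0=1-\sum_{j\ge1}q_j$. We write $\hat y_f=y_f/\|y_f\|$, with envelope $\hat\rho$.

Consider the OverIVA cost of~\cite{jisa} for $K$ outputs $y^1,\dots,y^K$, with the Laplace contrast. After minimization over the background filters and over the overall scale of each output, it is, up to constants,
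\begin{equation}
\mathcal{C}=\sum_{k=1}^K\log L(y^k)^2-\av_f\log\det \mathbf{R}_f ,
\label{eq:cost}
\end{equation}
where $\mathbf{R}_f$ is the Gram matrix of $\hat y_f^1,\dots,\hat y_f^K$. A \emph{maximum likelihood (ML) estimate} is any minimizer of~\eqref{eq:cost} up to $o(1)$. For $K=1$, it minimizes $L$.

\subsection{The FIVE Algorithm}

For weights $\phi\in(0,\infty)^N$, let $\Phi=\operatorname{diag}(\phi)$ and
\begin{equation}
\lambda_f(\phi)=\min_{u\in\cS_f,\ \|u\|=1}u^*\Phi u .
\label{eq:eig}
\end{equation}
This is the smallest generalized eigenvalue of the weighted and unweighted sample covariance matrices. One iteration of FIVE sets $\phi=1/\max(\rho,\epsilon)$, where the floor $\epsilon>0$ prevents division by zero. It then replaces each $y_f$ by a minimizer of~\eqref{eq:eig}, scaled so that $y_f^*\Phi y_f=1$. This is an MM algorithm for
\begin{equation}
\cO_\epsilon(y)=\min_{0<\phi\le1/\epsilon}\avg{\phi\rho^2+1/\phi}-2\log\Gamma(y),
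\label{eq:Oeps}
\end{equation}
so it never increases $\cO_\epsilon$. We have
\begin{equation}
\cO_\epsilon(y)\ge2\avg\rho-2\log\avg\rho+2\log L(y)\ge2+2\log L(y),
\label{eq:OL}
\end{equation}
with equality throughout when $\avg\rho=1$ and $\rho\ge\epsilon$.

\subsection{Compression to a Random Subspace}

We use the following case of strong asymptotic freeness~\cite[Thm.~1.4]{cm}. Let Hermitian matrices $H_N$ have a fixed finite spectrum, each eigenvalue having a positive limiting proportion. Let $P_N$ be independent, uniformly distributed projections of rank $\alpha N+o(N)$. Then normalized traces and norms of polynomials in $(H_N,P_N)$ converge almost surely to those of a free pair $(h,P)$ with $\tr P=\alpha$.

The next lemma is a form of known results on free compression, see~\cite{bcn}. We include a proof, which follows the techniques of~\cite{haagerup,lehner}.

\begin{lemma}
\label{lem:free}
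(i) If $h>0$, then $PhP\ge\beta P/\tr h^{-1}$.

(ii) Suppose that $P(h-\lambda)P\ge\delta P$ for some $\delta>0$, and let $Q(\lambda)$ be its inverse on the range of $P$. Then there is $z<\min\operatorname{spec}h$ such that $(\lambda-z)\tr(h-z)^{-1}=\beta$ and, for every function $a$ of $h$,
\begin{equation}
\tr\big(aQ(\lambda)\big)=\tr\big(a(h-z)^{-1}\big).
\label{eq:sub}
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $\mathcal A_1,\mathcal A_2$ be the algebras generated by $h$ and $P$. In the $L^2$ space of their free product, let $E_i$ project on the span of $1$ and the reduced words that do not begin in $\mathcal A_i$. Then $E_1+E_2\ge I$. The space factors as $L^2(\mathcal A_i)\otimes\operatorname{ran}E_i$, where $\mathcal A_i$ acts on the first factor and $E_i$ projects this factor on $1$. The Cauchy--Schwarz inequality gives $h\ge E_1/\tr h^{-1}$ and $PE_2P\le\alpha P$. Hence $PE_1P\ge\beta P$, and the claim follows.

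(ii) For $z<\min\operatorname{spec}h$, put $\nu=\beta/\tr(h-z)^{-1}$, $g=\nu(h-z)^{-1}$, and $\lambda(z)=z+\nu$. Then $h-\lambda(z)=\nu(g^{-1}-1)$. As $z\to-\infty$, we have $\lambda(z)\to-\infty$ and $g\to\beta$. For very negative $z$, the element $P-g$ is thus invertible. Let
\[
B=g+g(P-g)^{-1}g=P(P-g)^{-1}g=g(P-g)^{-1}P .
\]
Then $P(g^{-1}-1)B=P$, so $B=\nu Q(\lambda(z))$. Both $v=(P-\beta)^{-1}$ and $g-\beta$ have trace zero, and $(P-g)^{-1}=\sum_{i\ge0}v((g-\beta)v)^i$. By freeness, each term is orthogonal to $\mathcal A_1$. This proves~\eqref{eq:sub} at $\lambda(z)$ for very negative $z$.

By analyticity, the identity persists as $z$ increases, as long as $\lambda(z)\le\lambda$. For $a=1$, its left side stays bounded, while its right side diverges at $\min\operatorname{spec}h$. Thus $\lambda(z)$ reaches $\lambda$ first.
\end{proof}

\section{The Envelope of a Demixed Signal}
\label{sec:env}

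\subsection{Bounds for All Weights Simultaneously}

In a single bin, data-dependent weights can behave very differently from fixed ones. We show that the same weights cannot do so in many bins. Set $\eta=\max\{1/N,(F\log N)^{-1/2}\}$, so that $\eta F\to\infty$ and $\eta\log N\to0$. Define
\[
d_j(\phi)=1/\avg{\tau_j/\phi}\quad(j\ge1),\qquad d_0(\phi)=\beta/\avg{1/\phi}.
\]
For $J=1$, define also
\[
\nu(z)=\min\{d_0(\phi-z),d_1(\phi-z)\},\qquad \Lambda(\phi)=\sup_{z<\min\phi}\,[z+\nu(z)].
\]
If $\phi\le C$, then $\nu(z)\le\beta(C-z)$, so only $z\ge-C/\alpha$ matters in the supremum.

\begin{proposition}
\label{prop:unif}
Fix $C,\delta>0$. With probability tending to one, for every $\phi\in(0,C]^N$, all but at most $\eta F$ bins satisfy the following.

(a) Every unit vector $u\in\cS_f$ has $q_0(u)\ge-\delta$ and $u^*\Phi u\ge\sum_{j=0}^Jq_j(u)d_j(\phi)-\delta$.

(b) If $J=1$, then $|\lambda_f(\phi)-\Lambda(\phi)|\le\delta$.
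\end{proposition}

\begin{proof}
Errors of order $\delta$ suffice. The functions $d_j,\lambda_f,\Lambda$ are monotone in $\phi$, and the last two commute with the addition of constants. We may thus round the weights up to a finite grid $\mathcal G$, with largest value $C$.

Fix such weights and one bin. Let $X$ be the $N\times M$ matrix of source and background signals. Except with probability $e^{-cN}$, its singular values lie between constant multiples of $\sqrt N$, and the sources are so nearly orthogonal that $q_0\ge-\delta$. On this event, $\lambda_f(\phi)$ and the minimum of $u^*\Phi u-\sum_jq_j(u)d_j$ are $O(N^{-1/2})$-Lipschitz functions of $X$. By Gaussian concentration, they are within $\delta$ of their medians, except with probability $e^{-cN}$.

It therefore suffices to prove (a) and (b) in probability, in one bin, for every deterministic sequence of weights in $\mathcal G^N$. Indeed, the failure probability per bin is then at most $e^{-cN}$, uniformly in the weights. The bins are independent, so a union bound gives a total failure probability of at most $|\mathcal G|^N(eN e^{-cN})^{\eta F}\to0$.

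\emph{Part (a).} Let $\Pi_j$ project on $s_j$, and put $D=\Phi-(1-\delta)\sum_{j\ge1}d_j\Pi_j$. The vectors $\sqrt{d_j}\,\Phi^{-1/2}s_j$ are asymptotically orthonormal, so $D\ge\delta\Phi/2$ with high probability. Let $u'$ be the component of $u$ orthogonal to the sources, and let $D'$ be the Schur complement of $D$ on that orthogonal complement. Then $u^*Du\ge u'^*D'u'$.

The inverse of $D'$ is a compression of $D^{-1}$, so its normalized trace is $\avg{1/\phi}+o(1)$. Round the eigenvalues of $D'$ down to a fine positive grid. Move to the bottom of the grid those of vanishing proportion, and a small fraction of the others. This lowers $D'$, changes the trace of its inverse arbitrarily little, and makes strong freeness applicable. Since $u'$ ranges over an independent uniform subspace, Lemma~\ref{lem:free}(i) gives $u'^*D'u'\ge(d_0-o(1))\|u'\|^2$. Finally, $\|u'\|^2=q_0(u)+o(1)$.

\emph{Part (b).} The lower bound follows from (a) applied to $\phi-z$. For the upper bound, suppose that along a subsequence $\Lambda(\phi)\to\lambda-\delta$, while $\lambda_f(\phi)>\lambda+\delta$ with probability bounded away from zero. Raise a fraction at most $\varepsilon$ of the weights to $C$, so that all level sets of the new weights $\phi'$ have positive limiting proportions.

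Let $H=\Phi'-\lambda$, and let $Q$ be the inverse of its compression to $\cB_f$. Lemma~\ref{lem:free}(ii) applies to the limit. It gives $z$ and $\nu=\lambda-z\in(0,C/\alpha]$ with $d_0(\phi'-z)\to\nu$. The law of $Q$ is invariant under unitary matrices that commute with $\Phi'$. Together with~\eqref{eq:sub}, this gives $v^*Qv-v^*(\Phi'-z)^{-1}v\to0$ for vectors $v$ of bounded norm independent of $Q$.

We use this twice. First, positivity of $H$ on $\cS_f$ gives
\[
0\le s_1^*(H-HQH)s_1=\nu-\nu^2\avg{\tau_1/(\phi'-z)}+o(1),
\]
so $d_1(\phi'-z)\ge\nu-o(1)$. Second, let $n$ minimize $\phi_n$. The form $H$ stays positive on $\cB_f$ when $\phi_n'$ is lowered back to $\phi_n$. Hence $(\phi'_n-\phi_n)Q_{nn}\le1$, which in the limit says $z\le\min\phi$. Evaluating the supremum that defines $\Lambda(\phi)$ at $z-\sqrt\varepsilon$ now gives $\Lambda(\phi)\ge\lambda-O(\sqrt\varepsilon)$. This is a contradiction for small $\varepsilon$.
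\end{proof}

\subsection{The Envelope Inequality}

For $q=(q_1,\dots,q_J)$ with $q_0,\dots,q_J\ge0$, define
\begin{equation}
t_q=\Big(\sum_{j\ge1}q_j\tau_j+\frac{q_0}{\beta}\Big)^{1/2},\qquad
\ell(q)=\frac{\E t_q-\sqrt{(\E t_q^2-1)\Var t_q}}{\E t_q^2}.
\label{eq:ell}
\end{equation}
We use $t_q$ both for the sequence and for its limit in law. Equivalently, $\ell=\cos(\omega_1+\omega_2)$, where $\cos\omega_1=\E t_q/(\E t_q^2)^{1/2}$ and $\cos\omega_2=(\E t_q^2)^{-1/2}$. Since $\Var t_q\le\Var(\sum_{j\geq1} q_j\tau_j)^{1/2}<1$, we have $\sin\omega_1<\cos\omega_2$, and so $\ell>0$. Note that $\ell(0)=\sqrt\beta$.

We call an output \emph{balanced} if every set of $\eta F$ bins carries a vanishing fraction of its energy. Let $\tilde q$ be the average of the vectors $q(y_f)$ with weights proportional to $\|y_f\|^2$. For a balanced output, it lies in the domain of~\eqref{eq:ell} up to an $o(1)$ correction, which we leave implicit.

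\begin{theorem}[Envelope Inequality]
\label{thm:env}
Every balanced output satisfies
\[
\avg{\rho\,t_{\tilde q}}\ge(1-o(1))\|\rho\|\qquad\text{and}\qquad\avg\rho\ge(\ell(\tilde q)-o(1))\|\rho\| .
\]
\end{theorem}

\begin{proof}
Assume $\|\rho\|=1$ and write $t=t_{\tilde q}$. Apply Proposition~\ref{prop:unif}(a) to the bounded weights $\phi=t/(\rho+\varepsilon)$, and average over the bins. By Jensen's inequality,
\[
\avg{\rho t}\ge\avg{\phi\rho^2}\ge\sum_{j=0}^J\tilde q_jd_j(\phi)-o(1)\ge\frac1{\avg{t^2/\phi}}-o(1)=\frac1{\avg{\rho t}+\varepsilon\avg t}-o(1).
\]
Letting $\varepsilon\to0$ proves the first claim. It says that the angle between $\rho$ and $t$ is at most $\omega_2+o(1)$. The angle between $t$ and the constant sequence is $\omega_1+o(1)$. The triangle inequality for angles gives the second claim.
\end{proof}

The result is similar in spirit to Gordon's escape theorem for real subspaces~\cite{gordon}. The next lemma lets us apply it to any output. We write $\psi(x)=x-1-\log x$.

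\begin{lemma}
\label{lem:cap}
Suppose $\Gamma(y)=1$ and $\|\rho\|\le N^C$. Then there is a balanced output $\tilde y_f=c_fy_f$, with $0<c_f\le1$, whose envelope satisfies $\|\tilde\rho\|\ge1-o(1)$. If $\|\tilde\rho\|\to1$, then $\tilde q-q(y)\to0$ and $\|\tilde\rho-\hat\rho\|\to0$.
\end{lemma}

\begin{proof}
Let $\eta'=(\eta/\log N)^{1/2}$. Let $R$ be the larger of $1$ and the $\lceil\eta'F\rceil$th largest norm $\|y_f\|$, and cap all norms at $R$. By Jensen's inequality,
\[
0\le-2\log\Gamma(\tilde y)\le\eta'\log(1+\|\rho\|^2/\eta')\to0 .
\]
Thus $\|\tilde\rho\|\ge\Gamma(\tilde y)\to1$. If $R>1$, then also $\|\tilde\rho\|^2\ge\eta'R^2$. Any $\eta F$ bins contribute at most $\eta R^2$ to $\|\tilde\rho\|^2$, and $\eta/\eta'\to0$, so $\tilde y$ is balanced. If $\|\tilde\rho\|\to1$, then $\av_f\psi(\|\tilde y_f\|^2)\to0$. Hence $\av_f|\|\tilde y_f\|^2-1|\to0$, and the last claims follow.
\end{proof}

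\section{Blind Single-Source Extraction}
\label{sec:single}

In this section $J=K=1$, and we drop the source index. Thus $t_q^2=q\tau+(1-q)/\beta$ for $q\in[0,1]$. We define
\[
\kappa=\E\tau^2>1,\qquad \alpha_c=1-1/\kappa .
\]

\subsection{The Limiting Cost}

For $0<q<1$, the envelope that gives equality in Theorem~\ref{thm:env} lies in the plane spanned by $1$ and $t_q$, on the far side of $t_q$. It is the unique function of the form
\begin{equation}
r_q=c_q(t_q-\gamma_q),\quad c_q,\gamma_q>0,\qquad\text{with}\quad\E r_q^2=\E[r_qt_q]=1 .
\label{eq:rq}
\end{equation}
Its mean is $\ell(q)$. Although $\ell$ need not be convex, it obeys a differential equation that pulls it toward a convex function.

\begin{lemma}
\label{lem:shape}
The function $\ell$ has a unique minimizer $q_\star$ on $[0,1]$. If $\alpha\ge\alpha_c$, then $q_\star=0$. If $\alpha<\alpha_c$, then $q_\star$ is the only $q\in(0,1)$ with $\E[\tau r_q/t_q]=1$, or equivalently with
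\begin{equation}
\ell(q)=\E[\tau/t_q].
\label{eq:qstar}
\end{equation}
\end{lemma}

\begin{proof}
Let $e(q)=\E[\tau/t_q]$. We have $\ell\,\E t_q+\sqrt{(1-\ell^2)\Var t_q}=1$, $c_q^2=(1-\ell^2)/\Var t_q$, and $\gamma_q=\E t_q-\ell/c_q$. Differentiating the first identity gives
\begin{equation}
\gamma_q\ell'=-\E\Big[r_q\frac{\tau-1/\beta}{2t_q}\Big]=\frac{1-\E[\tau r_q/t_q]}{2(1-q)},
\label{eq:dl}
\end{equation}
where we used $(1-q)(\tau-1/\beta)=\tau-t_q^2$. By~\eqref{eq:rq}, $1=c_q(1-\gamma_q\ell)$ and $\E[\tau r_q/t_q]=c_q(1-\gamma_qe)$. Therefore
\[
\ell'=w\,(e-\ell),\qquad w=\frac{c_q}{2(1-q)}>0 .
\]
Let $W(q)=\exp\int_{1/2}^qw$, which is bounded near zero. Since $e(0)=\ell(0)$,
\[
(e-\ell)(q)\,W(q)=\int_0^qe'W .
\]
The function $e$ is strictly convex, and $e'(0)=\frac12\sqrt\beta\,(1-\beta\kappa)$. If $\beta\kappa\le1$, the integral is positive, and $\ell$ is strictly increasing. If $\beta\kappa>1$, the integral first decreases and then increases. So $\ell'$ starts negative and has at most one zero. As $q\to1$, we have $\E(r_q-t_q)^2=\E t_q^2-1\to0$, and~\eqref{eq:dl} tends to $\alpha/(2\beta)>0$. The zero thus exists.
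\end{proof}

We write $\ell_\star=\ell(q_\star)$. An envelope must be nonnegative, which~\eqref{eq:rq} does not ensure. The next lemma shows that stationary envelopes are bounded away from zero. Let $t_\pm$ be the values of $t=t_q$ at $\tau_\pm$. For $q>0$, the ratio $\chi(t)=\tau/t^2$ is nondecreasing on $[t_-,t_+]$, and $\chi(t_-)/\chi(t_+)\ge\tau_-/\tau_+$.

\begin{lemma}
\label{lem:pos}
Let $q\in(0,1]$. Let $g$ be continuous and nondecreasing on $[t_-,t_+]$, with $t\,g(t)$ convex. Suppose that $\E[g\tau]=\E[gt^2]=\E[g^2t^2]=1$, and that $g$ is not almost surely $1$. Then $g\ge\tau_-/\tau_+$.
\end{lemma}

\begin{proof}
Since $\E[(g-1)\tau]=0$, there is $a\in(t_-,t_+)$ with $g(a)=1$. The function $H(t)=t\chi(t)-\chi(a)\,t\,g(t)$ is concave and vanishes at $a$. If $H(t_-)>0$, then $H$ is positive before $a$ and negative after it, so $\E[(g-1)tH]<0$. But the three moment identities make this expectation zero. Hence $H(t_-)\le0$, that is, $g(t_-)\ge\chi(t_-)/\chi(a)$.
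\end{proof}

\subsection{The Maximum Likelihood Estimate}

We call a continuous function $g>0$ of $\tau\in[\tau_-,\tau_+]$ \emph{admissible} if
\[
\E g=\beta,\qquad\E[g\tau]=1,\qquad\E g^2<\beta .
\]
The first two conditions imply $\E[g^2\tau]>1$. Given them, the third holds if and only if $\E[g^2t_q^2]=1$ for some $q\in(0,1)$. This $q$ is unique, and we denote it by $q_g$. For $\alpha<\alpha_c$, Lemmas~\ref{lem:shape} and~\ref{lem:pos} show that $g_\star=r_{q_\star}/t_{q_\star}$ is admissible, with $q_{g_\star}=q_\star$.

\begin{lemma}
\label{lem:step}
Let $g$ be admissible. Let $\phi\in[1/C,C]^N$, possibly data dependent, satisfy $\avg{|1/\phi-g(\tau)|}\to0$. Then the unit minimizers $y_f$ of~\eqref{eq:eig} satisfy
\[
q(y)\to q_g,\qquad\|\rho-gt_{q_g}\|\to0,\qquad L(y)\to\E[gt_{q_g}]<\sqrt\beta .
\]
\end{lemma}

\begin{proof}
Let $t=t_{q_g}$ and $r=gt$. For $z<\min\phi$, we have $\avg{t^2/(\phi-z)}\le1/\nu(z)$. The Cauchy--Schwarz inequality then gives $\avg{(\phi-z)r^2}\ge\nu(z)\avg{rt}^2$. Since $\avg{r^2}$, $\avg{rt}$, and $\avg{\phi r^2}$ tend to one, $\Lambda(\phi)\le1+o(1)$. By Proposition~\ref{prop:unif}(b), $\avg{\phi\rho^2}\le1+o(1)$. With $q=q(y)$, Theorem~\ref{thm:env} gives
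\[
\avg{\phi(\rho-t_q/\phi)^2}=\avg{\phi\rho^2}-2\avg{\rho t_q}+\avg{t_q^2/\phi}\le o(1).
\]
As $\|\rho\|=1$, this forces $q\to q_g$. Finally, $(\E[gt])^2<\E g\,\E[gt^2]=\beta$.
\end{proof}

\begin{theorem}[Threshold and Accuracy]
\label{thm:ml}
We have $\inf_yL(y)\to\ell_\star$, and every ML estimate satisfies $q(y)\to q_\star$. Its limiting overlap is thus positive if and only if $\alpha<\alpha_c$, and is then the unique solution of~\eqref{eq:qstar} in $(0,1)$. In that case, $\|\hat\rho-r_{q_\star}\|\to0$.
\end{theorem}

\begin{proof}
If $\alpha<\alpha_c$, Lemma~\ref{lem:step} with $g_\star$ gives an output with $L\to\ell_\star$. Otherwise, choose unit vectors $y_f$ that vanish on the first $M-1$ frames. They have $L\le\sqrt\beta+o(1)=\ell_\star+o(1)$.

Now take any output with $\Gamma(y)=1$ and $L(y)\le\ell_\star+o(1)$. Then $\|\rho\|=O(N)$, so Lemma~\ref{lem:cap} and Theorem~\ref{thm:env} give
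\[
L(y)\ge\avg{\tilde\rho}\ge(\ell(\tilde q)-o(1))\|\tilde\rho\|\ge\ell_\star-o(1).
\]
Hence $\|\tilde\rho\|\to1$ and $\tilde q\to q_\star$. It follows that $q(y)\to q_\star$ and $\avg{\hat\rho}\to\ell_\star$. If $q=q_\star>0$, then $\avg{\hat\rho\,r_q}\ge c_q(1-\gamma_q\ell_\star)-o(1)=1-o(1)$, which proves the last claim.
\end{proof}

\subsection{Optimality of the Laplace Contrast}

An estimator is \emph{equivariant}~\cite{cardoso} if remixing the microphones does not change its output, that is, if it uses the data only through the spaces $\cS_f$. The following benchmark is the analogue of the optimal spectral method of~\cite{ma,dudeja}.

\begin{proposition}[Known Variances]
\label{prop:oracle}
Let $q_o$ be the largest root in $[0,1)$ of $\E[\tau/t_q^2]=\beta$. The best expected overlap of an equivariant estimator that knows all $\tau_n$ converges to $q_o$. This limit is zero for $\alpha\ge\alpha_c$.
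\end{proposition}

\begin{proof}
We allow randomized estimators with arbitrary values in $\C^N$. The bins are independent, so we consider one. Given $\cS_f$, the direction $u$ of $s_f$ has density proportional to $\avg{|u|^2/\tau}^{-N}$ on the unit sphere of $\cS_f$. By phase symmetry, its second moment matrix is diagonal in an eigenbasis of this quadratic form. Exchanging two coordinates shows that the largest entry belongs to the smallest eigenvalue. The best estimator is thus the minimizer of~\eqref{eq:eig} for $\phi=1/\tau$.

The function $\E[\tau/t_q^2]$ is strictly convex, takes the values $\beta$ and $1$ at the endpoints, and has slope $\beta(1-\beta\kappa)$ at zero. So $q_o>0$ exactly when $\alpha<\alpha_c$, and $q_o\to0$ as $\alpha\uparrow\alpha_c$. For $\alpha<\alpha_c$, the function $g_o=\tau/t_{q_o}^2$ is admissible, with $q_{g_o}=q_o$. As $1/g_o$ is an increasing affine function of $1/\tau$, Lemma~\ref{lem:step} gives the claim. Finally, the best overlap cannot increase with $M$, because an estimator can append independent background signals itself. This settles $\alpha\ge\alpha_c$.
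\end{proof}

The Laplace contrast therefore loses nothing in threshold, although it is not matched to the source. For the contrast $G(r)=r^\theta$, the ML estimate minimizes $L_\theta(y)=\avg{\rho^\theta}^{1/\theta}/\Gamma(y)$ instead.

\begin{theorem}[Other Exponents]
\label{thm:theta}
For every law of $\tau$ and every $\theta\in(0,2)$ with $\theta\ne1$, there is $\alpha_\theta<\alpha_c$ such that the minimizers of $L_\theta$ have $q(y)\to0$ for all $\alpha\in(\alpha_\theta,\alpha_c)$.
\end{theorem}

\begin{proof}
Let $b=\beta^{1/\theta-1/2}$ if $\theta<1$, and $b=\beta^{1/2}$ if $\theta>1$. We first show that $\inf L_\theta\le b+o(1)$. For $\theta<1$, use unit vectors that vanish on the first $M-1$ frames, and H\"older's inequality. For $\theta>1$, project the first coordinate vector on each $\cS_f$ and normalize. The first frame then carries a fraction $\alpha+o(1)$ of the energy, but contributes at most $N^{\theta/2-1}$ to $\avg{\rho^\theta}$. Jensen's inequality handles the other frames.

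Take a minimizer with $\Gamma(y)=1$ and apply Lemma~\ref{lem:cap}. Let $(r,\tau)$ be a limit in law of $(\tilde\rho_n/\|\tilde\rho\|,\tau_n)$, and let $\tilde q\to q$. Moments of order below two converge, so
\[
\E r^2\le1,\qquad\E r^\theta\le b^\theta,\qquad\E[rt_q]\ge1,\qquad\E r\ge\ell_\star .
\]
By H\"older's inequality, the first two bounds imply $\E r\le\sqrt\beta$. Equality requires $\E r^\theta=b^\theta$ and
\begin{equation}
r=\sqrt\beta\quad(\theta>1),\qquad r=\beta^{-1/2}1_A\ \text{with}\ \Pr(A)=\beta\quad(\theta<1).
\label{eq:extreme}
\end{equation}
If $q=0$, equality holds. This forces $\|\tilde\rho\|\to1$, and so $q(y)\to0$. If $q>0$, the bound $\sqrt\beta\,t_q\le1+q(\beta\tau-1)/2$ gives $\E[r(\beta\tau-1)]\ge0$.

Suppose that the second case occurs along a sequence $\alpha\uparrow\alpha_c$, and take a further limit in law. Since $\ell_\star$ is continuous in $\alpha$ and equals $\sqrt\beta$ at $\alpha_c$, the limit satisfies both~\eqref{eq:extreme} and $\E[r(\beta\tau-1)]\ge0$. But~\eqref{eq:extreme} makes this expectation $-\alpha\sqrt\beta$ or $\sqrt\beta\,(\E[1_A\tau]-1)$, and both are negative.
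\end{proof}

Noise can be fitted by silencing some frames or by creating a spike. At $\theta=1$ the two cost the same. Any other exponent rewards one of them, and near the threshold the source cannot make up the difference.

\subsection{Global Convergence of FIVE}

By Theorem~\ref{thm:env} and~\eqref{eq:OL}, fitting noise alone can bring the cost down only to $2+\log\beta$. We show that there are no traps below this level.

\begin{theorem}[Global Convergence]
\label{thm:five}
Let $\alpha<\alpha_c$, and fix $\delta>0$ and a floor $\epsilon<\epsilon_0=\tau_-^{3/2}/\tau_+$. Start FIVE from any output with
\begin{equation}
\cO_\epsilon(y^{(0)})\le2+\log\beta-\delta .
\label{eq:start}
\end{equation}
If the number of iterations $T$ tends to infinity, however slowly, then $L(y^{(T)})\to\ell_\star$ and $q(y^{(T)})\to q_\star$.
\end{theorem}

Equivalently, any fixed accuracy is reached in a number of iterations that does not grow with $M$, $N$, or $F$. A local minimizer of $\cO_\epsilon$ locally minimizes its own surrogate, and the local minima of~\eqref{eq:eig} are global. It is thus a fixed point of FIVE. Hence every local minimizer satisfying~\eqref{eq:start} is asymptotically global.

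\begin{proof}
By~\eqref{eq:OL} and Theorem~\ref{thm:ml}, the cost is at least $2+2\log\ell_\star-o(1)$. So at some iterate $y$ among the first $T$, the next decrease is $o(1)$. By monotonicity and Theorem~\ref{thm:ml}, it suffices to show that $\cO_\epsilon(y)\to2+2\log\ell_\star$.

\emph{Step 1: the scales of the bins.} Let $\phi$ be the weights at $y$, and put $\Lambda=\Lambda(\phi)$, $\mu_f=\hat y_f^*\Phi\hat y_f$, and $a_f=\mu_f\|y_f\|^2$. The decrease is at least
\[
\av_f\big[\psi(a_f)+\log(\mu_f/\lambda_f(\phi))\big].
\]
Hence $\av_f|a_f-1|$, $\av_f\log a_f$, and, by Proposition~\ref{prop:unif}(b), $\av_f|\mu_f-\Lambda|$ tend to zero. By~\eqref{eq:OL}, $\avg{1/\phi}$ is bounded. Thus $\Lambda+o(1)=\avg{\phi\hat\rho^2}\ge\avg{\hat\rho}^2/\avg{1/\phi}$ is bounded away from zero. Also $\phi\ge c/N$, so the exceptional bins contribute $O(\eta\log N)=o(1)$ to $\av_f\log\lambda_f$. Consequently,
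\[
\cO_\epsilon(y)=1+\avg{1/\phi}+\log\Lambda+o(1),\qquad\avg{\phi\rho^2}\to1 .
\]
Moreover, $\avg{\phi(\rho-\hat\rho/\sqrt\Lambda)^2}\le\av_f(\sqrt{a_f}-\sqrt{\mu_f/\Lambda})^2\to0$, and so $\avg{|\rho-\hat\rho/\sqrt\Lambda|}\to0$.

\emph{Step 2: the limit.} Choose a bounded $z<\min\phi$ and $\nu=\nu(z)$ with $z+\nu=\Lambda-o(1)$. Along a subsequence, $z,\nu,\Lambda$, and $q=q(y)$ converge, and $(\hat\rho_n,\tau_n)$ converges in law to $(r,\tau)$. We keep the same letters for the scalar limits and write $t=t_q$. The weights converge in law to $\varphi=1/\max(r/\sqrt\Lambda,\epsilon)$. Since $\hat\rho$ is uniformly integrable,
\[
\E r^2\le1,\qquad\E[rt]\ge1,\qquad\E[\varphi r^2]=\Lambda,\qquad\Lambda\, e^{\E[1/\varphi]-1}<\beta ,
\]
the last by~\eqref{eq:start}. From $\varphi r^2\le\Lambda/\varphi$ we get $\E[1/\varphi]\ge1$, so $\Lambda<\beta$. Also $(\E r)^2\le\Lambda\E[1/\varphi]<\beta$, so $q>0$.

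Before the limit, the bounded positive sequence $D=\phi-z$ satisfies
\[
\avg{(D\hat\rho-\nu t)^2/D}=\avg{D\hat\rho^2}-2\nu\avg{\hat\rho t}+\nu^2\avg{t^2/D}\le\nu-2\nu+\nu+o(1).
\]
In the limit, this gives
\begin{equation}
(\varphi-z)\,r=\nu t,\qquad z+\nu=\Lambda .
\label{eq:stat}
\end{equation}
If $\nu=0$, then $r=\Lambda^{-1/2}1_A$ with $\Pr(A)=\Lambda<\beta$. This is impossible, since it gives $(\E[rt])^2\le\E[1_At^2]<1$. So $\nu>0$, and we put $g=r/t=\nu/(\varphi-z)$. Fatou's lemma gives $\E g\le\beta$ and $\E[g\tau]\le1$. Since $\E[gt^2]\ge1$ and $q>0$, we obtain
\begin{equation}
\E[g\tau]=\E[gt^2]=1,\qquad\E g\le\beta .
\label{eq:mom}
\end{equation}

\emph{Step 3: the shift $z$ is negative.} Suppose $z\ge0$. Let $a$ be the point of $[t_-,t_+]$ nearest to $\Lambda^{-1/2}$. We claim that
\begin{equation}
(g-1)\big(\chi(t)-\chi(a)g\big)<0\quad\text{wherever }g\ne1 .
\label{eq:sign}
\end{equation}
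Where the floor is inactive, $\varphi r=\sqrt\Lambda$, and~\eqref{eq:stat} gives $t=\sqrt\Lambda/(\nu+zg)$. So $g>1$ implies $t\le a$, and $g<1$ implies $t\ge a$. This proves~\eqref{eq:sign} there. Where the floor is active, $g=\nu/(1/\epsilon-z)\le\epsilon\Lambda<\tau_-/\tau_+$, which again gives~\eqref{eq:sign}.

By~\eqref{eq:mom}, the product of $t^2$ and the left side of~\eqref{eq:sign} has expectation $\chi(a)(1-\E r^2)\ge0$. Thus $g=1$ almost surely, which contradicts $\E g\le\beta$.

\emph{Step 4: identification.} Multiplying~\eqref{eq:stat} by $r$ and averaging gives $z(1-\E r^2)=0$, so $\E r^2=1$. Equation~\eqref{eq:stat} now reads
\[
\min(r/\epsilon,\sqrt\Lambda)+|z|r=\nu t .
\]
Hence $r$ is a convex function of $t$ that vanishes at zero. Lemma~\ref{lem:pos} gives $r\ge t\,\tau_-/\tau_+\ge\epsilon_0$, so the floor is inactive. Therefore $r=(\nu t-\sqrt\Lambda)/|z|$. We have $q<1$, since otherwise $r=t$ and $g=1$. By~\eqref{eq:rq}, $r=r_q$, and~\eqref{eq:mom} and Lemma~\ref{lem:shape} give $q=q_\star$. Finally, $\E[\varphi r^2]=\Lambda$ gives $\sqrt\Lambda=\E r=\ell_\star$ and $\E[1/\varphi]=1$. The limiting cost is $2+2\log\ell_\star$.
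\end{proof}

\subsection{Initialization}

\begin{corollary}
Let $\epsilon<\epsilon_0$. After rescaling to $\avg\rho=1$, each of the following outputs satisfies~\eqref{eq:start} for some $\delta>0$.

(i) Let $F/N\to\infty$ and $\alpha<\alpha_c$. Compute
\[
\xi_n=\av_f\ \mathbf{x}_{fn}^{\mathsf H}\Big(\sum_{n'}\mathbf{x}_{fn'}\mathbf{x}_{fn'}^{\mathsf H}\Big)^{-1}\mathbf{x}_{fn},\qquad
\hat\tau_n=\frac{N\big((N-1)\xi_n-M+1\big)}{N-M},
\]
clip $\hat\tau_n$ to $[\tau_-,\tau_+]$, and take the unit minimizers of~\eqref{eq:eig} for $\phi=1/\hat\tau$.

(ii) Take a microphone signal, scaled to unit variance in every bin, in which the average power fraction of the source tends to $p>0$. Apply one iteration of FIVE. Here $\alpha$ must be below a positive constant that depends only on $p$ and the model for $\tau$.
\end{corollary}

\begin{proof}
(i) Each term of $\xi_n$ is a diagonal entry of the projection on $\cS_f$. It equals $u+(1-u)B$, where $u=|s_{fn}|^2/\sum_{n'}|s_{fn'}|^2$ and $B$ is an independent $\mathrm{Beta}(M-1,N-M)$ variable. Before clipping, $\hat\tau_n$ thus has mean $\tau_n+o(1)$ and variance $O(N/F)$. The weights $1/g_o(\hat\tau)$ give the same minimizers as $1/\hat\tau$, and Lemma~\ref{lem:step} applies to them. The limiting envelope is $\tau/t_{q_o}\ge\tau_-/\sqrt{\tau_+}\ge\epsilon_0$, and rescaling only increases it. Hence~\eqref{eq:OL} is asymptotically an equality.

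(ii) By Bernstein's inequality, the weights converge uniformly to $\phi_0=(p\tau+1-p)^{-1/2}$. Let $g$ be proportional to $1/(\phi_0-z)$, with $\E[g\tau]=1$. As $z\to-\infty$,
\[
\E g=1+\operatorname{Cov}(\phi_0,\tau)/|z|+O(z^{-2}),\qquad\Var g=O(z^{-2}).
\]
The covariance is negative. For every small $\alpha$, some $z$ therefore makes $g$ admissible and uniformly close to one. We conclude as in (i).
\end{proof}

\section{Blind Multi-Source Extraction}
\label{sec:multi}

We return to $J$ sources and $K\le J$ outputs. Let $\ell_{\star j}$, $q_{\star j}$, and $g_j$ be the quantities $\ell_\star$, $q_\star$, and $g_\star$ for source $j$ alone.

\subsection{Targets of Equal Strength}

The experiments of~\cite{jisa} use $K$ targets of equal power among interferers. We treat the corresponding case first.

\begin{theorem}
\label{thm:equal}
Suppose that $\ell_{\star1}=\dots=\ell_{\star K}<\sqrt\beta$, and that $\ell_{\star j}>\ell_{\star1}$ for $j>K$. Then the outputs of any ML estimate can be ordered so that
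\[
q_k(y^k)\to q_{\star k}>0,\qquad q_j(y^k)\to0\quad(1\le j\le J,\ j\ne k).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\sum_{j\ge1}q_j$. Then $\E t_q^2$ is fixed, and $\ell(q)$ is strictly increasing in $\E t_q$. The latter is strictly concave in $q$, so its minimizers have a single nonzero entry. The minimizers of $\ell$ are therefore the $K$ vectors with one entry $q_{\star k}$ in a position $k\le K$.

The argument of Theorem~\ref{thm:ml} now shows that every output has $L\ge\ell_{\star1}-o(1)$. If $L\to\ell_{\star1}$, then along a subsequence $q(y)$ tends to one of these minimizers, say the $k$th. In that case $\|\hat\rho-g_kt_q\|\to0$, and so
\begin{equation}
\av_f\ \hat y_f^*\Phi_k\hat y_f\to1,\qquad\Phi_k=\operatorname{diag}(1/g_k(\tau_{kn})).
\label{eq:ray}
\end{equation}

\emph{Spectral gap.} The function $z+\beta/\E[(1/g_k-z)^{-1}]$ has value $1$ and slope $1-\E g_k^2/\beta>0$ at zero. It thus equals $1+c$ at some small $z>0$. For the weights $1/g_k-z$, independence of the $\tau_j$ gives $d_j\ge d_0-o(1)$ for $j\ne k$. By Proposition~\ref{prop:unif}(a), outside $\eta F$ bins, $\Phi_k\ge1+c-o(1)$ on $\cS_f\cap s_{kf}^\perp$. The same argument without sources gives this bound on $\cB_f$. Taking $z=0$ gives $\Phi_k\ge1-o(1)$ on $\cS_f$.

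\emph{Upper bound.} Let $u_f^k$ be the unit minimizer of $\Phi_k$ on $\C s_{kf}+\cB_f$. By Lemma~\ref{lem:step}, $L(u^k)\to\ell_{\star1}$, and the eigenvalue tends to one in most bins. By the gap, $u^k_f$ is then, up to $o(1)$, a bounded multiple of
\[
s_{kf}-Q_k(\Phi_k-1)s_{kf},
\]
where $Q_k$ is the inverse of the compression of $\Phi_k-1$ to $\cB_f$. The matrices $Q_k$ are bounded and independent of the sources. As the sources are independent and centered, these vectors are asymptotically orthogonal for different $k$. In the vanishing fraction of bins where this fails, substitute any orthonormal vectors of $\cS_f$. This changes the envelopes by $o(1)$ in norm. Hence $\inf\mathcal C\le K\log\ell_{\star1}^2+o(1)$.

\emph{Conclusion.} Since $\det\mathbf R_f\le1$, an ML estimate must have $L(y^k)\to\ell_{\star1}$ for all $k$, and $\av_f\log\det\mathbf R_f\to0$. Each output is thus attached to one target, and the outputs are nearly orthonormal in most bins. Suppose that two are attached to the same target $k$. By the gap, the sum of their two averages in~\eqref{eq:ray} is at least $2+c-o(1)$, a contradiction.
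\end{proof}

\subsection{Targets of Unequal Strength}

Let $m_j=\E\sqrt{\tau_j}<1$. We use the index $0$ for the background, with $\tau_0=m_0=1$.

\begin{theorem}
\label{thm:unequal}
Suppose that $m_k<m_j$ whenever $1\le k\le K<j$. For every $\delta>0$, there is $\alpha_0>0$ with the following property. If $\alpha<\alpha_0$, then with probability tending to one the outputs of any ML estimate can be ordered so that $q_k(y^k)\ge1-\delta$ for all $k\le K$.
\end{theorem}

\begin{proof}
Taking the first $K$ sources as outputs, with the same substitution in exceptional bins, shows that $\inf\mathcal C\le\sum_{k=1}^K\log m_k^2+o(1)$.

Scale each output of an ML estimate so that $\avg{\rho^k}=1$. Fix a small $\varepsilon>0$, and let $\phi^k=(1+\varepsilon)/(\rho^k+\varepsilon)$ and $\mu_{kf}=\avg{\phi^k|\hat y^k_f|^2}$. Then $\avg{1/\phi^k}=1$, and the inequality of arithmetic and geometric means gives
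\[
\log L(y^k)^2\ge\av_f\log\mu_{kf}-\varepsilon .
\]
Let $\zeta=\alpha^{-1/2}$. Since $\phi^k\le2/\varepsilon$, a first-order expansion gives $d_j(\phi^k+\zeta)-\zeta\ge\avg{\phi^k\tau_j}-\varepsilon$ for $0\le j\le J$, when $\alpha$ is small and $N$ is large. Moreover, by the Cauchy--Schwarz inequality,
\[
\avg{\phi^k\tau_j}-m_j^2+o(1)=\avg{\phi^k(\sqrt{\tau_j}-m_j/\phi^k)^2}\ge\avg{|\sqrt{\tau_j}-m_j/\phi^k|}^2 .
\]
The variables $\sqrt{\tau_j}/m_j$ are distinct. So the right side exceeds a constant, independent of $\varepsilon$ and $\alpha$, for all $j$ but one, which we call $\pi(k)$.

Let $D_f=I-\sum_{j\ge1}(1-m_j^2)\Pi_{jf}$, where $\Pi_{jf}$ projects on $s_{jf}$. Proposition~\ref{prop:unif}(a) for the weights $\phi^k+\zeta$ now gives
\begin{equation}
\log\mu_{kf}\ge\log\big(\hat y_f^{k*}D_f\hat y_f^k\big)+c\big(1-q_{\pi(k)}(y_f^k)\big)-O(\varepsilon).
\label{eq:mu}
\end{equation}
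The exceptional bins are negligible, since $\mu_{kf}\ge1/(2N)$ and $\det\mathbf R_f\le1$. Let $Y_f$ have columns $\hat y^k_f$. Hadamard's inequality and eigenvalue interlacing give
\[
\prod_k\hat y_f^{k*}D_f\hat y_f^k=e^{\Delta_f}\det(Y_f^*D_fY_f)\ge(1-o(1))\,e^{\Delta_f}\det\mathbf R_f\prod_{k=1}^Km_k^2,
\]
with $\Delta_f\ge0$. Comparing with the upper bound on $\mathcal C$, we find that $1-q_{\pi(k)}(y^k)$ and the average of $\Delta_f$ over the remaining bins are $O(\varepsilon)$.

Two outputs with the same $\pi(k)\ge1$ would be nearly parallel in most bins, making $\Delta_f$ large. So no nonzero value of $\pi$ is repeated. Finally,~\eqref{eq:mu} gives $\mathcal C\ge\sum_k\log m_{\pi(k)}^2-O(\varepsilon)$. For small $\varepsilon$, this forces $\pi$ to be a permutation of $1,\dots,K$.
\end{proof}

\begin{corollary}[The Strongest Sources Are Selected]
\label{cor:strong}
In model~\eqref{eq:snr}, let all $\sigma_j$ have the same limiting law, and let sources $1,\dots,K$ have strictly larger $\mathsf{SNR}$ than the others. For small $\alpha$, maximum likelihood extracts these $K$ sources, in the sense of Theorem~\ref{thm:unequal}. If they share one value $\mathsf{SNR}$, which is automatic for $K=1$, it extracts them in the sense of Theorem~\ref{thm:equal} whenever
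\begin{equation}
\Big(\frac{\mathsf{SNR}}{1+\mathsf{SNR}}\Big)^2\Var\sigma>\frac{\alpha}{1-\alpha}.
\label{eq:final}
\end{equation}
If~\eqref{eq:final} fails, every equivariant estimator has vanishing overlap with them.
\end{corollary}

\begin{proof}
For $q>0$, the function $p\mapsto\E\sqrt{q(1+p(\sigma-1))+(1-q)/\beta}$ is strictly concave with zero slope at $p=0$. It is thus strictly decreasing. Hence $m_j$ and the single-source values $\ell(q)$ strictly decrease with $p_j$. Condition~\eqref{eq:final} is $\alpha<\alpha_c$ for the targets, so the two theorems apply. The last claim follows from Proposition~\ref{prop:oracle}, since an estimator can append the other sources itself.
\end{proof}

\subsection{Discussion}

As an example, let $\tau$ take the values $0.2$ and $1.8$ equally often. Then $\alpha_c\approx0.39$. At $\alpha=0.2$, equation~\eqref{eq:qstar} gives $q_\star\approx0.84$ and $\ell_\star\approx0.853$, against $\sqrt\beta\approx0.894$ for noise. These values come from the formulas, and we report no simulations.

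Condition~\eqref{eq:final} describes both effects of a larger array. More microphones raise the beamformer's $\mathsf{SNR}$, but the left side saturates at $\Var\sigma$, while the right side grows without bound. Power matters only because a stronger source is less diluted by stationary noise.

The results have limits. They are asymptotic, and they assume variances that are common to all bins and bounded away from zero. Corollary~\ref{cor:strong} assumes steering vectors that are orthogonal after noise whitening. Recordings with more interferers than microphones, which also appear in~\cite{jisa}, are covered only to the extent that those interferers form a Gaussian background. We have not found the sharp threshold for several targets of unequal strength, and our convergence theorem concerns a single source.

\section{Conclusion}
\label{sec:concl}

We analyzed overdetermined IVA for large arrays through an inequality between the envelope of an output and its overlap with the sources. The Laplace likelihood recovers a source up to the best threshold available to any equivariant method, and no other exponent in $(0,2)$ does. Below the cost of fitting noise, FIVE converges to the global optimum. With several sources, the likelihood selects the strongest ones. Extending the convergence result to the multi-source updates of~\cite{jisa} remains open.

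\end{document}
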